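\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\UU}{\underline{U}}
\newcommand{\bUU}{\underline{\mathbf U}}
\newcommand{\kb}{{\bar k}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of an Inner Bound for Multiple-Access Integrated Sensing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Li, Liu, Ong, and Yener gave an inner bound on the capacity-distortion region of a two-user memoryless multiple access channel with finite alphabets, in which each transmitter estimates a state parameter from its echo signal. A short, self-contained proof of this bound is presented. All codewords and descriptions of echoes are sampled by one rule from tables of exponential random variables. The receiver forms a list whose expected size is bounded by a product over the blocks, and an outer code picks the messages from that list. No covering lemma, backward decoding, Fourier--Motzkin elimination, or termination block is needed. The proof includes the cardinality bounds and the distributions that meet the feasibility constraints with equality.
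\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, generalized feedback, Poisson functional representation, list decoding.
\end{IEEEkeywords}

\section{Introduction}
In integrated sensing and communication (ISAC), one signal both carries data and probes the environment. Kobayashi \textit{et al.}~\cite{kck} described the echo as strictly causal feedback and found the capacity-distortion tradeoff of a memoryless point-to-point channel. On a multiple access channel (MAC), the echoes also link the transmitters, which can then help each other with both tasks.

Kobayashi \textit{et al.}~\cite{khkc} used this link for message cooperation in the manner of Willems~\cite{willems}. Ahmadipour and Wigger~\cite{aw} let the transmitters exchange descriptions of their echoes as well. Liu \textit{et al.}~\cite{source} then added cooperative retransmission of these common descriptions. They also added private descriptions intended only for the receiver, as in earlier work on MACs with strictly causal state information~\cite{lsnote,lsy}. The resulting inner bound~\cite[Theorem~1]{source} contains those of~\cite{khkc,aw} and is the subject of this paper.

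The proof in~\cite{source}, the only one known to us, uses seven layered codebooks per block, covering and packing arguments, and backward decoding. Eight auxiliary rates are then removed by Fourier--Motzkin elimination. Backward decoding can start only after the last descriptions have reached the receiver, so termination blocks are appended. Their construction depends on which links can carry a positive rate and requires a separate case analysis. A similar analysis appears in~\cite{lsnote}.

\subsection{Contributions}
We prove the whole of~\cite[Theorem~1]{source} by a shorter argument, which rests on three choices.
\begin{itemize}
\item \textit{One sampling rule.} A transmitter draws its new codeword and its description of the previous block together, from one table of exponential variables. There are no compression indices or compression rates, and decoding at the other transmitter takes one union bound.
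\item \textit{One product bound.} The data of block $b$ determine which rows of the tables are used in block $b+2$. The expected number of histories that the receiver cannot exclude is then bounded by a product over the blocks, with five terms in each factor.
\item \textit{No termination.} The receiver leaves the last two of the $B$ blocks unresolved. An outer code removes the resulting ambiguity at a rate cost of $O(1/B)$, whatever the capacities of the individual links.
\end{itemize}

The individual tools are known. The sampling rule is the Poisson functional representation of Li and El Gamal~\cite{sfrl}. Li and Anantharam~\cite{pml} showed that it can replace covering and packing lemmas. The closest work in method is that of Liu and Li~\cite{liuli}, who use exponential codebooks and a comparison with an ideal system to prove a coding theorem for acyclic networks. Expressing rates as differences of entropies follows the random binning method of~\cite{osrb}. Decoding all blocks together, without recovering the descriptions uniquely, comes from noisy network coding~\cite{nnc,lsy}. Thinning a list by a random subcode is a standard device, and Salek and Smith~\cite{salek} likewise use an outer code to dispense with terminal side information on the broadcast channel. Our contribution is the arrangement of these tools for the ISAC problem. No coding theorem from these works is invoked.

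\subsection{Organization and Notation}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the bound and two elementary lemmas. Section~\ref{sec:ex} gives two boundary examples, and Section~\ref{sec:con} closes the discussion. Achievability is proved in Appendix~\ref{app:ach} and the cardinality bounds in Appendix~\ref{app:card}.

\emph{Notation}: The index $k$ ranges over $\{1,2\}$, and $\kb=3-k$. Juxtaposed variables form a tuple. We write $[a:b]=\{a,\dots,b\}$ and $t^+=\max\{t,0\}$, and $\mathrm{Exp}(1)$ is the exponential law of mean one. Information is measured in bits, and pmf stands for probability mass function.

\section{System Model}\label{sec:model}
All alphabets are finite. The triples $(S_i,S_{T_1,i},S_{T_2,i})$ of channel state and sensing parameters are independent and identically distributed (i.i.d.) with pmf $P_{SS_{T_1}S_{T_2}}$, and are independent of the messages. A memoryless channel $P_{YZ_1Z_2|X_1X_2S}$ delivers $Y$ to the receiver and the echo $Z_k$ to transmitter $k$. The distortion functions $d_k$ take values in $[0,d_{\max}]$.

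\begin{definition}
A $(2^{nR_1},2^{nR_2},n)$ code has independent uniform messages $W_k\in[1:2^{nR_k}]$, encoders $X_{k,i}=f_{k,i}(W_k,Z_k^{i-1})$, a decoder that maps $Y^n$ to $(\hat W_1,\hat W_2)$, and estimators $\hat S_{T_k}^n=g_k(X_k^n,Z_k^n)$.
\end{definition}

\begin{definition}
The tuple $(R_1,R_2,D_1,D_2)$ is achievable if some sequence of such codes has vanishing error probability and satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[d_k(S_{T_k,i},\hat S_{T_k,i})]\le D_k,\qquad k\in\{1,2\}.
\]
The capacity-distortion region $\mathcal C(D_1,D_2)$ is the closure of the set of rate pairs achievable with $(D_1,D_2)$.
\end{definition}

\begin{remark}\label{rem:model}
Two relaxations are free. First, by a diagonal argument, it suffices to achieve the distortions $D_k+\delta$ at the same rates for every $\delta>0$. Second, estimator $k$ may be given $W_k$. Indeed, $w_k$ enters the joint pmf induced by a code only through the factor $P(w_k)\prod_i\mathbf 1\{x_{k,i}=f_{k,i}(w_k,z_k^{i-1})\}$. Hence $W_k-X_k^nZ_k^n-S_{T_k}^n$ is a Markov chain, and an optimal estimator can ignore $W_k$.
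\end{remark}

\section{Main Results}\label{sec:main}
\subsection{The Inner Bound}
The auxiliary variable $U$ is the cooperative signal, and $U_k$ is the part of the input $X_k$ that transmitter $\kb$ decodes. The variables $V_{k,c}$ and $V_{k,p}$ are the common and private descriptions. Put $\UU=UU_1U_2$ and consider pmfs of the form
\begin{equation}\label{eq:pmf}
P=P_U\,P_{SS_{T_1}S_{T_2}}\,P_{YZ_1Z_2|X_1X_2S}\prod_{k=1}^2P_{U_k|U}\,P_{X_k|UU_k}\,P_{V_{k,c}V_{k,p}|\UU X_kZ_k}.
\end{equation}
Group the common and the private variables as
\[
C=\UU V_{1,c}V_{2,c},\qquad A_k=X_kV_{k,p},
\]
and define
\begin{align*}
\sigma_k&=I(V_{k,c};X_kZ_k|\UU X_\kb Z_\kb),\\
\alpha_k&=I(U_k;Z_\kb|UU_\kb X_\kb)-\sigma_k,\\
\beta_k&=I(X_k;A_\kb YV_{1,c}V_{2,c}|\UU)-I(V_{k,p};Z_k|CX_kA_\kb Y),\\
\beta_0&=I(X_1X_2;YV_{1,c}V_{2,c}|\UU)-I(V_{1,p};Z_1|CX_1X_2Y)-I(V_{2,p};Z_2|CA_1X_2Y),\\
\gamma&=I(X_1X_2;Y)-I(V_{1,c};Z_1|\UU X_1X_2Y)-I(V_{2,c};Z_2|\UU X_1X_2YV_{1,c})\\
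&\qquad-I(V_{1,p};Z_1|CX_1X_2Y)-I(V_{2,p};Z_2|CA_1X_2Y).
\end{align*}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Let $P$ have the form~\eqref{eq:pmf} and satisfy
\begin{equation}\label{eq:feas}
\alpha_1,\alpha_2,\beta_0,\beta_1,\beta_2,\gamma\ge0.
\end{equation}
Suppose that, for each $k$, the optimal estimator $\hat s_{T_k}(X_k,U_\kb,Z_k,V_{\kb,c})$ of $S_{T_k}$ has expected distortion at most $D_k$. Then $\mathcal C(D_1,D_2)$ contains every nonnegative pair $(R_1,R_2)$ with
\begin{subequations}\label{eq:region}
\begin{align}
R_k&\le\alpha_k+\min\{\beta_k,\beta_0\},\qquad k\in\{1,2\},\label{eq:single}\\
R_1+R_2&\le\min\{\alpha_1+\alpha_2+\beta_0,\ \gamma\}.\label{eq:sum}
\end{align}
\end{subequations}
The union over $P$ of these rate-distortion regions is unchanged by the restrictions
\begin{align*}
|\mathcal U|&\le|\mathcal Y|+7,&
|\mathcal V_{k,c}|&\le|\mathcal U||\mathcal U_1||\mathcal U_2||\mathcal X_k||\mathcal Z_k|+7,\\
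|\mathcal U_k|&\le|\mathcal U||\mathcal X_\kb||\mathcal Z_\kb||\mathcal Y|+7,&
|\mathcal V_{k,p}|&\le|\mathcal U||\mathcal U_1||\mathcal U_2||\mathcal X_k||\mathcal Z_k||\mathcal V_{k,c}|+5.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:ach} and~\ref{app:card}.
\end{IEEEproof}

\begin{remark}
The sufficient conditions obtained in the error analysis of~\cite{source} are strict inequalities, and they can hold only if $\alpha_1,\alpha_2>0$. The theorem also allows equality in~\eqref{eq:feas}, and our proof treats this case explicitly. The cardinality bounds are stated in~\cite{source} without a derivation.
\end{remark}

\subsection{Two Lemmas}
The scheme makes five draws per block, of types $0$, $(k,c)$, and $(k,p)$. Their entropies per symbol are
\begin{align*}
h_0&=H(U),\\
h_{k,c}&=H(U_k|U)+H(V_{k,c}|\UU X_kZ_k),\\
h_{k,p}&=H(X_k|UU_k)+H(V_{k,p}|\UU X_kZ_kV_{k,c}).
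\end{align*}
Let $h$ be the sum of all five. At block length $N$, a draw of type $j$ will supply a test that a false guess passes with probability at most about $2^{-Nh_j}$. The first lemma says that each quantity in~\eqref{eq:feas} is the strength of some of these tests minus the uncertainty of a decoder.

\begin{lemma}\label{lem:ent}
Every pmf of the form~\eqref{eq:pmf} satisfies
\begin{align*}
\alpha_k&=h_{k,c}-H(U_k|UU_\kb X_\kb Z_\kb)-H(V_{k,c}|\UU X_\kb Z_\kb),\\
\beta_k&=h_{k,p}-H(A_k|CA_\kb Y),\\
\beta_0&=h_{1,p}+h_{2,p}-H(A_1A_2|CY),\\
\gamma&=h-H(CA_1A_2|Y).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Replace $I(X_1X_2;Y)$ by the equal quantity $I(\UU X_1X_2;Y)$, and expand every mutual information as $I(F;G|J)=H(F|J)-H(F|GJ)$. In each leading term, the chain $U_1X_1-U-U_2X_2$ splits $H(F|J)$ into the required summands $H(U)$, $H(U_k|U)$, and $H(X_k|UU_k)$. In each subtracted term, $H(F|GJ)$ is the second summand of $h_{k,c}$ or $h_{k,p}$, because $V_{k,c}V_{k,p}$ is independent of all other variables given $\UU X_kZ_k$. The remaining entropies combine by the chain rule.
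\end{IEEEproof}

The second lemma is the familiar property of competing exponential variables that underlies~\cite{sfrl,pml,liuli}.

\begin{lemma}\label{lem:exp}
Let $q$ be a pmf on a finite set, and let $(T_g)$ be i.i.d.\ $\mathrm{Exp}(1)$ variables indexed by that set. Let $G$ minimize $T_g/q(g)$ over the support of $q$, and let $\Lambda$ be the minimum. Then $G\sim q$. Given $G$, the variable $\Lambda$ and the residuals $T_g-\Lambda q(g)$, $g\ne G$, are i.i.d.\ $\mathrm{Exp}(1)$.
\end{lemma}
\begin{IEEEproof}
On the event $G=g_0$, substitute $t_{g_0}=\lambda q(g_0)$ and $t_g=\lambda q(g)+\rho_g$ for $g\ne g_0$. The new variables range over the nonnegative orthant, and the Jacobian is $q(g_0)$. The density $\exp(-\sum_gt_g)$ becomes $q(g_0)\,e^{-\lambda}\prod_{g\ne g_0}e^{-\rho_g}$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
The equality $\alpha_k=0$ can occur with $\sigma_k=0$ or with $\sigma_k>0$. Both cases arise in natural applications of Theorem~\ref{thm:main}.

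\begin{example}
Let $Z_1=Z_2=S$. Generate $V_{1,c}=V$ from $S$ alone, and let $U_1,U_2$ and the other descriptions be constant. Then $\alpha_k=\sigma_k=0$ and
\[
\beta_k=I(X_k;Y|UX_\kb V),\qquad \beta_0=I(X_1X_2;Y|UV),\qquad \gamma=I(X_1X_2V;Y)-I(V;S).
\]
Thus~\eqref{eq:region} gives the common-state rate bounds of Lapidoth and Steinberg~\cite[eq.~(5)]{lsnote}. The transmitters cannot communicate with each other, yet they must agree on a description. In our scheme they agree because they perform the same draw.
\end{example}

\begin{example}
The following binary channel is~\cite[Example~2]{source}. Let $S_1,\dots,S_4$ be independent bits with $H(S_3)=1$ and the other entropies equal to $1/2$, and let
\[
Y=(X_1\oplus S_1\oplus S_3,\ X_2\oplus S_2),\qquad Z_1=(X_1\oplus S_1,\ X_1\oplus S_2),\qquad Z_2=X_1\oplus S_4.
\]
Transmitter $k$ estimates $S_\kb$ under Hamming distortion. Take independent uniform inputs, $U_1=X_1$, $V_{1,c}=S_1$, and all other auxiliary variables constant. Then $\sigma_1=\beta_0=\beta_2=1/2$ and $\alpha_1=\alpha_2=\beta_1=\gamma=0$, so both distortions can be zero at zero rates. Here the description fills the link to transmitter~2. Our proof reaches this point by erasing a vanishing fraction of the description.
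\end{example}

\section{Conclusion}\label{sec:con}
The inner bound of~\cite{source} follows from one sampling rule, one union bound at each transmitter, and one list-size estimate at the receiver. The outer code absorbs both the end of the transmission and the case of equality in the receiver's constraints. Our decoder recovers only the messages. The extension to sensing at the receiver, which~\cite{source} mentions in a remark outside its theorem, is therefore not addressed here.

\appendices
\section{Proof of Theorem~\ref{thm:main}: Achievability}\label{app:ach}
We first prove the following statement, which does not assume~\eqref{eq:feas}. The last subsection deduces the theorem from it.

\begin{proposition}\label{prop}
Fix a pmf~\eqref{eq:pmf} and estimators $\hat s_{T_k}(x_k,u_\kb,z_k,v_{\kb,c})$ with expected distortions at most $D_k$. Let $r_{k,c},r_{k,p}\ge0$ and $r_k=r_{k,c}+r_{k,p}$. Suppose that, for each $k$,
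\begin{equation}\label{eq:hyp}
r_{k,c}<\alpha_k\qquad\text{or}\qquad r_{k,c}=\sigma_k=0.
\end{equation}
Put
\[
\Delta=\max\{0,\ r_{1,p}-\beta_1,\ r_{2,p}-\beta_2,\ r_{1,p}+r_{2,p}-\beta_0,\ r_1+r_2-\gamma\}.
\]
Then $(R_1,R_2,D_1,D_2)$ is achievable if, for each $k$, either $R_k=0$ or $0<R_k<r_k-\Delta$.
\end{proposition}

\subsection{The Coding Scheme}
Fix $\epsilon>0$ and $B\ge3$. We use $B$ blocks of length $N$ and let $N\to\infty$. We ignore the rounding of set sizes and the padding by fewer than $B$ idle channel uses. These change the probability bounds only by factors independent of $N$, and the distortions by $o(1)$.

Bold letters denote sequences of length $N$, the superscript $(b)$ marks block $b$, and $P(\mathbf f|\mathbf g)=\prod_iP(f_i|g_i)$. Conditional pmfs are fixed arbitrarily on conditions of probability zero. A tuple of sequences is \emph{typical} if it has positive probability and
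\[
\Big|\frac1N\log P(\mathbf f|\mathbf g)+H(F|G)\Big|\le\epsilon
\]
for all disjoint groups $F,G$ of its variables, where $G$ may be empty. By the law of large numbers, a tuple drawn i.i.d.\ from $P$ is typical with probability tending to one. Since conditional probabilities sum to one, every $\mathbf g$ satisfies
\begin{equation}\label{eq:count}
|\{\mathbf f:(\mathbf f,\mathbf g)\text{ is typical}\}|\le2^{N(H(F|G)+\epsilon)}.
\end{equation}

In block $b\in[1:B]$, transmitter $k$ has two \emph{labels}, $M_{k,c}^{(b)}\in[1:2^{Nr_{k,c}}]$ and $M_{k,p}^{(b)}\in[1:2^{Nr_{k,p}}]$. The common and private \emph{records} of the block are
\[
\mathsf C^{(b)}=(\bUU,\mathbf V_{1,c},\mathbf V_{2,c},M_{1,c},M_{2,c})^{(b)},\qquad
\mathsf A_k^{(b)}=(\mathbf X_k,\mathbf V_{k,p},M_{k,p})^{(b)}.
\]
For $b\le0$, each record is a fixed dummy symbol. The three records of a block together take at most $2^{NK}$ values, where $K$ does not depend on $N$, $B$, or $\epsilon$.

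\subsubsection{Codebook Generation}
The following objects are generated independently and revealed to all terminals.
\begin{itemize}
\item An outer code. It assigns to each message in $[1:2^{NBR_k}]$ an independent string of labels $(M_{k,c}^{(b)},M_{k,p}^{(b)})_{b=1}^B$, uniform over the $2^{NBr_k}$ possibilities.
\item For each $b\in[1:B]$, five tables of i.i.d.\ $\mathrm{Exp}(1)$ entries, one of each type. Rows and columns are indexed by all possible values of the items in~\eqref{eq:tables}. An entry in a table of type $j$ is \emph{low} if it is at most $\tau_j=2^{-N(h_j-3\epsilon)}$.
\item A fictitious block $0$, in which all variables except the four descriptions are drawn i.i.d.\ from $P$.
\end{itemize}

\subsubsection{Encoding}
To \emph{draw} from a row with a pmf $q$ on the columns is to select the column $g$ that minimizes the entry divided by $q(g)$, as in Lemma~\ref{lem:exp}. Before block $b$, transmitter $k$ makes three draws from the tables of that block, in this order:
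\begin{equation}\label{eq:tables}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|l}
\text{type}&\text{row}&\text{selected column}&\text{pmf }q\\\hline
0&\mathsf C^{(b-2)}&\mathbf U^{(b)}&P(\mathbf u)\\
(k,c)&(\mathsf C^{(b-2)},M_{k,c}^{(b)})&(\mathbf U_k^{(b)},\mathbf V_{k,c}^{(b-1)})&
P(\mathbf u_k|\mathbf U^{(b)})\,P(\mathbf v_{k,c}|(\bUU\mathbf X_k\mathbf Z_k)^{(b-1)})\\
(k,p)&(\mathsf C^{(b-2)},\mathsf A_k^{(b-2)})&(\mathbf X_k^{(b)},\mathbf V_{k,p}^{(b-1)})&
P(\mathbf x_k|(\mathbf U\mathbf U_k)^{(b)})\,P(\mathbf v_{k,p}|(\bUU\mathbf X_k\mathbf Z_k\mathbf V_{k,c})^{(b-1)})
\end{array}
\end{equation}
It then sends $\mathbf X_k^{(b)}$. After the block, transmitter $\kb$ recovers the triple $(M_{k,c}^{(b)},\mathbf U_k^{(b)},\mathbf V_{k,c}^{(b-1)})$ as follows.
\begin{itemize}
\item If $r_{k,c}<\alpha_k$, it looks for the unique $(m,\mathbf u_k,\mathbf v_{k,c})$ such that $\mathbf u_k$ is typical with $(\mathbf U\mathbf U_\kb\mathbf X_\kb\mathbf Z_\kb)^{(b)}$, $\mathbf v_{k,c}$ is typical with $(\bUU\mathbf X_\kb\mathbf Z_\kb)^{(b-1)}$, and table $(k,c)$ has a low entry in row $(\mathsf C^{(b-2)},m)$ and column $(\mathbf u_k,\mathbf v_{k,c})$.
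\item Otherwise $r_{k,c}=\sigma_k=0$, and it repeats the draw of transmitter $k$. It knows the row, because the label has only one value. It knows $q$, because $\sigma_k=0$ and~\eqref{eq:pmf} give $P(v_{k,c}|\underline u,x_k,z_k)=P(v_{k,c}|\underline u,x_\kb,z_\kb)$ whenever $P(\underline u,x_1,x_2,z_1,z_2)>0$.
\end{itemize}
If these steps are correct, then after block $b$ both transmitters know $\bUU^{(b)}$ and $\mathsf C^{(b-1)}$. Together with their own data, this is all that the next draws require. Each transmitter proceeds with its decoded values, and any search without a unique answer returns a default value.

\subsubsection{Decoding}
A \emph{candidate} is an assignment of values to all records of blocks $1,\dots,B$. Through~\eqref{eq:tables}, it specifies one entry in each table of blocks $3,\dots,B$. The receiver forms the list $\mathcal L$ of candidates for which
\begin{itemize}
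\item the sequences of block $b$ are typical with $\mathbf Y^{(b)}$, for every $b\in[1:B-2]$;
\item all $5(B-2)$ specified entries are low.
\end{itemize}
For each $k$, it outputs the unique message whose label string occurs in some member of $\mathcal L$.

\subsubsection{State Estimation}
For $b\in[1:B-1]$, transmitter $k$ applies $\hat s_{T_k}$ symbol by symbol to $(\mathbf X_k,\mathbf U_\kb,\mathbf Z_k,\mathbf V_{\kb,c})^{(b)}$. Its estimate in block $B$ is arbitrary. The decoded sequences may depend on $W_k$, which Remark~\ref{rem:model} permits.

\subsection{Error Analysis}
Consider the \emph{ideal run}, in which each transmitter is handed the other's correct triple after every block. We evaluate all decoding rules in this run. If the transmitters' rules return the correct triples there, then by induction on $b$ the actual run coincides with it. For the analysis only, complete block $B$ by generating its descriptions from their conditional pmfs. Let $\mathcal F$ consist of the messages, the transmitted labels, and all sequences of the ideal run.

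Each table is independent of the history that determines its row and its pmf $q$. The rest of the ideal run depends on the table only through the selected position. Apply Lemma~\ref{lem:exp} to the tables in turn, extending $q$ by zero outside the row used. Every sequence is then generated from its conditional pmf in~\eqref{eq:pmf}. Moreover, given $\mathcal F$, the minima $\Lambda$ and the residuals of all tables are i.i.d.\ $\mathrm{Exp}(1)$. An unselected entry is at least its residual, and $1-e^{-\tau}\le\tau$. We obtain two facts.
\begin{enumerate}
\item[(F1)] Blocks $0,\dots,B$ are independent, and each is i.i.d.\ with pmf $P$.
\item[(F2)] Given $\mathcal F$, any fixed set of unselected entries is entirely low with probability at most the product of their thresholds.
\end{enumerate}

\textbf{The true values pass the tests}: With probability tending to one, all blocks are typical and all $5B$ minima satisfy $\Lambda\le2^{N\epsilon}$. On this event, the selected entry of any table of type $j$ equals
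\[
\Lambda q(G)\le2^{N\epsilon}\,2^{-N(h_j-2\epsilon)}=\tau_j.
\]
Hence the true triples pass the transmitters' tests, and the true candidate lies in $\mathcal L$.

\textbf{Errors at the transmitters}: A repeated draw is correct almost surely. If $r_{k,c}<\alpha_k$, then by~\eqref{eq:count} and Lemma~\ref{lem:ent} at most $2^{N(r_{k,c}+h_{k,c}-\alpha_k+2\epsilon)}$ triples meet the two typicality conditions. Each false triple points to an unselected entry. By (F2), the probability that a false triple passes in some block is at most
\begin{equation}\label{eq:tx}
B\,2^{N(r_{k,c}-\alpha_k+5\epsilon)}.
\end{equation}

\textbf{Errors at the receiver}: Condition on $\mathcal F$ and fix $b\in[1:B-2]$. A false record in block $b$ makes a candidate point to an unused row, and hence to an unselected entry, in certain tables of block $b+2$. The cases are as follows. The last column bounds the number of values of the three records that are typical with $\mathbf Y^{(b)}$, using~\eqref{eq:count}.
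\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{false records in block }b&\text{tables with a false row}&\text{number of values}\\\hline
\text{none}&\text{none counted}&1\\
\mathsf A_k\text{ only }(k=1,2)&(k,p)&2^{N(r_{k,p}+H(A_k|CA_\kb Y)+\epsilon)}\\
\mathsf A_1\text{ and }\mathsf A_2\text{ only}&(1,p),\ (2,p)&2^{N(r_{1,p}+r_{2,p}+H(A_1A_2|CY)+\epsilon)}\\
\mathsf C\text{, and possibly others}&\text{all five}&2^{N(r_1+r_2+H(CA_1A_2|Y)+\epsilon)}
\end{array}
\]
For a value $\omega$ of the three records, let $\pi_b(\omega)$ be the product of the thresholds of the tables in the middle column, with the empty product equal to one. By Lemma~\ref{lem:ent},
\begin{align*}
\sum_{\omega\text{ typical with }\mathbf Y^{(b)}}\pi_b(\omega)
&\le1+\sum_{k=1}^22^{N(r_{k,p}-\beta_k+4\epsilon)}+2^{N(r_{1,p}+r_{2,p}-\beta_0+7\epsilon)}+2^{N(r_1+r_2-\gamma+16\epsilon)}\\
&\le5\cdot2^{N(\Delta+16\epsilon)}.
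\end{align*}
Different values of $b$ involve different tables. By (F2), all entries specified by a candidate $(\omega_1,\dots,\omega_B)$ are therefore low with probability at most $\prod_{b=1}^{B-2}\pi_b(\omega_b)$. Sum over the candidates that meet the typicality condition, allowing all values in the last two blocks. The sum factors and gives
\[
\mathbb E\big[|\mathcal L|\,\big|\,\mathcal F\big]\le2^{2NK}\big(5\cdot2^{N(\Delta+16\epsilon)}\big)^{B-2}.
\]
The list is determined by $\mathcal F$ and the tables. Given these, the label string of each unsent message is still uniform. Thus the probability that some unsent message of transmitter $k$ has its string in a member of $\mathcal L$ is zero if $R_k=0$, and otherwise at most
\begin{equation}\label{eq:rx}
2^{NB(R_k-r_k)}\,\mathbb E|\mathcal L|\le5^B\,2^{NB(R_k-r_k+\Delta+16\epsilon+2K/B)}.
\end{equation}
For all sufficiently small $\epsilon$ and sufficiently large $B$, both~\eqref{eq:tx} and~\eqref{eq:rx} vanish as $N\to\infty$.

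\subsection{Analysis of Expected Distortion}
By (F1) and the law of large numbers, the empirical distortions of the ideal run over blocks $1,\dots,B-1$ are at most $D_k+\epsilon$ with probability tending to one. Hence, outside an event of probability $p_N\to0$, the actual run decodes both messages and has overall empirical distortions at most $D_k+\epsilon+d_{\max}/B$. Fix a codebook for which this event has conditional probability at most $p_N$. The resulting deterministic code has error probability at most $p_N$ and expected distortions at most
\[
D_k+\epsilon+d_{\max}/B+p_Nd_{\max}.
\]
Since $\epsilon$ and $1/B$ can be arbitrarily small, Remark~\ref{rem:model} completes the proof of Proposition~\ref{prop}.

\subsection{Choice of Rates}
Let $P$ and $(R_1,R_2,D_1,D_2)$ satisfy the hypotheses of Theorem~\ref{thm:main}. For $\eta\in[0,1)$, replace each $V_{k,c}$ by an erasure symbol with probability $\eta$, independently of everything else. The new pmf has the form~\eqref{eq:pmf}, and its quantities satisfy
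\[
\sigma_k^\eta=(1-\eta)\sigma_k,\qquad\alpha_k^\eta=\alpha_k+\eta\sigma_k.
\]
The old estimators, extended arbitrarily to the erasure symbol, have distortions at most $D_k+\eta d_{\max}$. Choose
\[
r_{k,c}=(1-\eta)\min\{R_k,\alpha_k\},\qquad r_{k,p}=(R_k-\alpha_k)^+.
\]
For $\eta>0$ we have $r_{k,c}<\alpha_k^\eta$ unless $\alpha_k=\sigma_k=0$, in which case $r_{k,c}=\sigma_k^\eta=0$. So~\eqref{eq:hyp} holds for the new pmf.

The corresponding penalty $\Delta^\eta$ is continuous in $\eta$, and we claim that $\Delta^0=0$. By~\eqref{eq:feas} and~\eqref{eq:single}, $r_{k,p}\le\min\{\beta_k,\beta_0\}$. This gives $r_{1,p}+r_{2,p}\le\beta_0$ if one private rate is zero. If both are positive, their sum is $R_1+R_2-\alpha_1-\alpha_2$, which is at most $\beta_0$ by~\eqref{eq:sum}. Finally, at $\eta=0$ we have $r_k=R_k$, so $r_1+r_2\le\gamma$.

It follows that $r_k-\Delta^\eta\to R_k$ as $\eta\to0$. Fix $\delta>0$. For every sufficiently small $\eta>0$, Proposition~\ref{prop} achieves the rates $(R_k-\delta)^+$ with the distortions $D_k+\eta d_{\max}$. By Remark~\ref{rem:model}, these rates are achievable with $(D_1,D_2)$. Letting $\delta\to0$ gives $(R_1,R_2)\in\mathcal C(D_1,D_2)$.

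\section{Proof of Theorem~\ref{thm:main}: Cardinality Bounds}\label{app:card}
We use the usual support reduction, in the form of a linear program. Fix $P$ and the two estimator functions. We treat $U,U_1,U_2,V_{1,c},V_{2,c},V_{1,p},V_{2,p}$ in this order, using respectively the pairs
\[
(G,\Xi)=(U,\ Y),\quad(UU_k,\ UX_\kb Z_\kb Y),\quad(V_{k,c},\ \UU X_kZ_k),\quad(V_{k,p},\ \UU X_kZ_kV_{k,c}).
\]
Let $L$ be the alphabet size of $\Xi$. Consider the weights $w\ge0$ on the support of $G$ for which $P_w=w(G)P$ has the same $\Xi$-marginal as $P$. They form a compact polytope that contains $w\equiv1$ and is defined by at most $L$ equations. Each $P_w$ has the form~\eqref{eq:pmf}: the weight is absorbed into $P_U$, $P_{U_k|U}$, or $P_{V_{k,c}V_{k,p}|\UU X_kZ_k}$, and the marginal constraint keeps that factor normalized.

The two expected distortions are linear in $w$. We claim that the six quantities in~\eqref{eq:feas} are affine on the polytope. Expand them into joint entropies, again writing $I(\UU X_1X_2;Y)$ for $I(X_1X_2;Y)$. The conditional law given $G$ does not depend on $w$. So a joint entropy that contains $G$ equals $H(G)$ plus a linear function of $w$, and the copies of $H(G)$ cancel within each mutual information. The entropies that do not contain $G$ contribute a constant:
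\begin{itemize}
\item For $G=U$, the only such term is $H(Y)$.
\item For $G=UU_k$, they contribute $H(Y)$ and $H(Z_\kb|UU_\kb X_\kb)=H(Z_\kb|UX_\kb)$. Both are fixed by the law of $\Xi$.
\item For $G=V_{k,c}$, they involve neither $V_{k,c}$ nor $V_{k,p}$, and the law of the other variables is unchanged.
\item For $G=V_{k,p}$, the law of all other variables is unchanged.
\end{itemize}

Now hold $\alpha_1,\alpha_2,\beta_0,\beta_1,\beta_2$ and the two distortions at their values under $P$, and maximize $\gamma$. This linear program has at most $L+7$ equality constraints, so it has an optimal vertex with at most $L+7$ nonzero weights. For $G=V_{k,p}$, the $\alpha_k$ and the distortions are fixed automatically, and $L+3$ weights suffice. Replace $P$ by $P_w$ and delete the unused letters. Later steps preserve the marginals of the variables already treated.

After the seven steps, all the stated cardinality bounds hold, $\gamma$ has not decreased, and the other seven quantities are unchanged. Passing to the optimal estimators can only lower the distortions. This completes the proof of Theorem~\ref{thm:main}.

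\end{document}
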